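# Learning Bayesian Networks with Ancestral Constraints: From a Product to a Sum in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive ancestral constraint demands a directed path between two nodes of a Bayesian network. Suppose that the constraints form a directed acyclic graph whose nodes can be covered by $k$ paths and whose edges by $q$ paths. Harviainen and Parviainen (2025) showed that optimization, sampling, and weighted counting of $n$-node structures then take time $n^{O(kq)}$. We replace the product by a sum: optimization takes time $n^{k+q+O(1)}$, and sampling and approximate counting take randomized time $n^{O(k+q)}$. The linear exponent is nearly optimal under the Satisfiability Hypothesis. Under the counting version of the hypothesis, the product is nearly optimal for exact counting. We also determine when $q$ can be dropped: all three problems are solvable in polynomial time for $k\le 2$, whereas optimization is NP-hard for $k=3$. Optimization is moreover W[1]-hard in $k+q$, as conjectured. For precedence constraints, we improve the time for counting and sampling from $n^{3k+O(1)}$ to $n^{k+O(1)}$.

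## 1 INTRODUCTION

Score-based structure learning looks for the directed acyclic graph (DAG) that maximizes a product of local scores. The task is NP-hard (Chickering, 1995), which makes it natural to ask what kinds of prior knowledge render it tractable. Such knowledge often concerns paths. A *precedence constraint* places one node before another in a topological order, and a *positive ancestral constraint* requires the first node to be an ancestor of the second.

Precedence constraints can be handled by dynamic programming over the ideals of a partial order (Steiner, 1990; Parviainen and Koivisto, 2013). Positive constraints cannot be checked one parent set at a time, and they have been approached by exact search (Chen et al., 2016) and local search (Li and van Beek, 2018).

The best parameterized bounds that we know of are due to Harviainen and Parviainen (2025). They measure a constraint graph $D$ by the number $k=\mathrm{pc}(D)$ of paths needed to cover its nodes and the number $q=\mathrm{pc}(D^*)$ needed to cover its edges. Their Theorem 7 solves optimization, sampling, and counting with positive constraints in time $n^{O(kq)}$. They leave the tightness of this bound open, conjecture W[1]-hardness, and ask what happens when both types of constraints are present.

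In this paper, we lower the exponent to $k+q+O(1)$ for optimization and to $O(k+q)$ for sampling and approximate counting. For example, if the constraints form $k$ disjoint causal chains, the optimization time falls from $n^{O(k^2)}$ to $n^{2k+O(1)}$. The earlier algorithm stores up to $k$ nodes for each unresolved constraint in order to describe a set of descendants. We store a single node, marked by a pebble that travels along a witnessing path.

Pebbles of this kind go back to Fortune et al. (1980). Feldman and Ruhl (2006) used them for directed Steiner networks, obtaining an exponent that grows with the total number of required paths. Here that number is unrestricted, since only $q$ pebbles are in play at once. A DAG may have many witnessing paths, so summing over pebble movements would overcount it. For sampling and approximate counting, we overcome this with the approximation scheme of Arenas et al. (2021) for nondeterministic automata.

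Finally, we show that there is little room left. Under the hypotheses stated in Section 4, the linear exponent is nearly optimal, and exact counting admits no such improvement. Bounding $k$ alone suffices precisely when $k\le2$, unless P = NP. Table 1 collects the results.

**Table 1:** Running times for $k=\mathrm{pc}(D)$ and $q=\mathrm{pc}(D^*)$. The hypotheses SH and #SH are defined in Section 4.

| Constraint | Problem | Previous | This paper | Lower bound |
|---|---|---|---|---|
| Positive | Optimization | $n^{O(kq)}$ | $n^{k+q+O(1)}$ (Thm. 6) | No $n^{O(q^{1-\varepsilon})}$ for $k\le5$ under SH (Thm. 10) |
| Positive | Sampling, approximate counting | $n^{O(kq)}$ | Randomized $n^{O(k+q)}$ (Thm. 6) | As hard as optimization on our instances |
| Positive | Exact counting | $n^{O(kq)}$ | Unchanged | No $n^{O((kq)^{1-\varepsilon})}$ under #SH (Thm. 11) |
| Positive, $k\le2$ | All three | $n^{O(q)}$ | $n^{O(1)}$ (Thm. 8) | NP-hard for $k=3$ (Thm. 9) |
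| Precedence | Counting, sampling | $n^{3k+O(1)}$ | $n^{k+O(1)}$ (Thm. 4) | Not studied |

## 2 PRELIMINARIES

We first define the problems and the constraints, and then describe the algorithmic tool shared by all our upper bounds.

### 2.1 Bayesian Networks

Let $N=\{1,\dots,n\}$. The input gives every node $v$ a local score function $s_v\colon 2^N\to\mathbb Q_{\ge0}$. A DAG $G$ on $N$ with parent sets $A_v$ has the score
$$s(G)=\prod_{v\in N}s_v(A_v).$$
We call $A$ a *candidate* parent set of $v$ if $s_v(A)>0$. Like Harviainen and Parviainen (2025), we assume that only the candidates are listed and that there are polynomially many of them. Each score has polynomially many bits.

A DAG is *valid* if it satisfies the given constraints and has a positive score. We study the following problems.

**DAG OPTIMIZATION**
*Output:* A valid DAG of maximum score.

**DAG SAMPLING**
*Output:* A valid DAG $G$ drawn with probability proportional to $s(G)$.

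**DAG COUNTING**
*Output:* The total score of the valid DAGs.

If no DAG is valid, the algorithms report this. Sampling times are expected times.

### 2.2 Ancestral Constraints and Ideals

A DAG $G$ satisfies a *positive ancestral constraint graph* (PACG) $D=(N,S)$ if it has a directed path from $w$ to $v$ for every edge $wv\in S$. It satisfies a *precedence constraint graph* (PCG) $D'$ if $G\cup D'$ is acyclic.

We allow both graphs in the same instance, regard a missing one as edgeless, and write $U=D\cup D'$. Adding an edge parallel to an existing path creates no cycle. Hence $G$ satisfies both graphs if and only if it satisfies the PACG $D$ and $G\cup U$ is acyclic. We assume that $U$ is acyclic and denote the parent set of $v$ in $U$ by $U_v$.

The *path cover number* $\mathrm{pc}(\cdot)$ of a DAG is the least number of directed paths, not necessarily disjoint, that cover its nodes. For the directed line graph $D^*$ of $D$, the number $\mathrm{pc}(D^*)$ is the least number of directed paths of $D$ that cover $S$. It is $0$ if $S$ is empty. Throughout, we let
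$$k=\mathrm{pc}(U)\le\min\{\mathrm{pc}(D),\mathrm{pc}(D')\},\qquad q=\mathrm{pc}(D^*).$$
With a single constraint graph, $k$ is its path cover number. Deleting the transitive edges of $D$ preserves the valid DAGs and increases neither parameter, because the covering paths can be rerouted. Our results therefore hold whether or not such edges are allowed.

An *ideal* of $U$ is a node set that contains the parents in $U$ of all its members. The family $\mathcal I(U)$ of ideals can be listed in time $|\mathcal I(U)|\,n^{O(1)}$ by adding one node at a time.

**Lemma 1** (Steiner, 1990)**.** *We have $|\mathcal I(U)|\le(1+n/k)^k$.*

Since $k\le n$ and $(8/k)^k$ is bounded by an absolute constant, it follows that
$$4^k|\mathcal I(U)|\le(8n/k)^k=O(n^k).\tag{1}$$

### 2.3 Dynamic Programming over Automata

A *letter* is a pair $(v,A)$ in which $A$ is a candidate parent set of $v$. Its weight is $s_v(A)$, and the weight of a word is the product of the weights of its letters.

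An *automaton* is an acyclic graph of states with a start state, a set of accepting states, and transitions labeled by letters. It accepts the words spelled by the paths from the start state to an accepting state. It is *deterministic* if no two transitions leaving a state have the same label. Its size is the number of states and transitions.

We use the theorem of Arenas et al. (2021) that the following task has a randomized algorithm. Given a nondeterministic finite automaton over $\{0,1\}$ and a length $\ell$, estimate the number of accepted strings of length $\ell$ within a factor $1\pm\varepsilon$, with probability at least $1-\delta$. The running time is polynomial in the size of the automaton, $\ell$, $1/\varepsilon$, and $\log(1/\delta)$.

The next lemma collects known techniques. The sampling guarantee in (c) is of the kind given by Arenas et al., and we derive it by the rejection method of Jerrum et al. (1986).

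**Lemma 2.** *Consider an automaton of size $M\le2^{n^{O(1)}}$ whose accepted words contain exactly one letter for each node.*

*(a) An accepted word of maximum weight can be found in time $Mn^{O(1)}$.*

*(b) If the automaton is deterministic, the total weight of the accepted words can be computed in time $Mn^{O(1)}$. Afterwards, accepted words can be sampled proportionally to their weights in time $n^{O(1)}$ each.*

*(c) In general, the total weight can be estimated within a factor $1\pm\varepsilon$ with probability at least $1-\delta$, in time polynomial in $M$, $n$, $1/\varepsilon$, and $\log(1/\delta)$. After a randomized preprocessing that succeeds with probability at least $1-\delta$, accepted words can be sampled independently and exactly proportionally to their weights. The preprocessing and sampling times are polynomial in $M$, $n$, and $\log(1/\delta)$.*

*Proof.* Part (a) is a heaviest-path computation in an acyclic graph. In (b), accepted words correspond bijectively to accepting paths. We compute for each state the total weight of the paths from it to an accepting state. To sample, we walk from the start state and choose each transition by binary search in precomputed cumulative weights.

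For (c), multiply each $s_v$ by a common denominator of its values. This scales all accepted words equally and turns the letter weights into integers below $2^B$, where $B=n^{O(1)}$. Encode a letter by a fixed-length binary name, followed by any $B$-bit nonnegative integer smaller than its weight. Replace each transition by $n^{O(1)}$ states that read the name and perform the comparison. The new automaton accepts a set $\Omega\subseteq\{0,1\}^\ell$ with $\ell=n^{O(1)}$. The number of encodings of an accepted word equals its weight. It thus suffices to estimate $|\Omega|$, which the cited theorem does, and to sample uniformly from $\Omega$. Emptiness of $\Omega$ is decided by (a).

For a string $u$, let $Z(u)$ be the number of strings in $\Omega$ with prefix $u$. These strings are also accepted by an automaton of size $Mn^{O(1)}$. We can therefore compute an estimate $\hat Z(u)$ within a factor $e^{\pm1/(2\ell+1)}$, with failure probability $\delta2^{-\ell-1}$. The preprocessing draws the random bits of this estimator once, and we reuse them for all $u$. By the union bound, all estimates are accurate with probability at least $1-\delta$. Assume that they are.

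Generate a string bit by bit, extending $u$ to $u0$ or $u1$ with odds $\hat Z(u0):\hat Z(u1)$. The probability $\pi(x)$ of generating $x\in\Omega$ is computed along the way and is within a factor $e^{\pm2\ell/(2\ell+1)}$ of $1/|\Omega|$. If $\hat Z$ denotes the estimate for the empty prefix, then $1/e\le\pi(x)\hat Z\le e$. Accept $x$ with probability $1/(3\pi(x)\hat Z)\in[1/9,1]$, and otherwise start again. A trial outputs every $x\in\Omega$ with the same probability $1/(3\hat Z)$, and at most nine trials are needed in expectation. □

## 3 FASTER ALGORITHMS FOR SMALL PATH COVERS

We begin with a deterministic automaton that reads each DAG in exactly one way and enforces the precedence constraints. We then extend its states to verify the positive constraints.

### 3.1 Precedence Constraints

The *root-layering* of a DAG (Kuipers and Moffa, 2017; Talvitie et al., 2019) is the unique ordered partition of its nodes into nonempty layers such that

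- the parents of every node lie in earlier layers, and
- every node outside the first layer has a parent in the immediately preceding layer.

Following Harviainen and Parviainen (2025), we use the root-layering of $G\cup U$. If this graph is acyclic and $s(G)>0$, the *word of $G$* lists the letters $(v,A_v)$ layer by layer, in increasing order of $v$ within each layer. Its weight is $s(G)$.

We define an automaton $\mathcal L$ whose states are triples $(J,R,R')$. Here $J$ is an ideal of $U$, the set $R$ consists of sinks of the induced subgraph $U[J]$, and $R'$ consists of sources of $U[N\setminus J]$. They represent the union of the finished layers, the last finished layer, and the part of the current layer read so far. The set of nodes read is the ideal $I=J\cup R'$.

The start state is $(\emptyset,\emptyset,\emptyset)$, and a state is accepting if $I=N$. To read a letter $(v,A)$, put $\Pi=A\cup U_v$ and require that $v\notin I$ and $\Pi\subseteq I$. There are two kinds of transitions.

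1. If $\Pi\cap R'\ne\emptyset$, move to $(I,R',\{v\})$.
2. If $\Pi\cap R'=\emptyset$, the node $v$ is larger than all nodes of $R'$, and either $J=\emptyset$ or $\Pi\cap R\ne\emptyset$, move to $(J,R,R'\cup\{v\})$.

Both targets are states. In the first case, the nodes of $R'$ are sinks of $U[I]$ and $U_v\subseteq I$. In the second case, $U_v\subseteq J$.

**Lemma 3.** *The automaton $\mathcal L$ is deterministic and has at most $4^k|\mathcal I(U)|$ states. It accepts exactly the words of the DAGs $G$ for which $s(G)>0$ and $G\cup U$ is acyclic.*

*Proof.* The two kinds of transitions exclude each other. Since $J$ is an ideal, a directed path of $U$ contains at most one sink of $U[J]$ and at most one source of $U[N\setminus J]$. For a fixed $J$, there are thus at most $2^k$ choices for each of $R$ and $R'$.

On the word of $G$, the first node of each layer after the first triggers a transition of the first kind. Every other node triggers one of the second kind, so the word is accepted.

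Conversely, an accepted word gives each node one candidate parent set and so defines a graph $G$. Cut the word before each transition of the first kind. The transition rules ensure that each piece is increasing and that all parents in $G\cup U$ lie in earlier pieces. They also ensure that every node outside the first piece has a parent in the preceding piece. Hence $G\cup U$ is acyclic, the pieces are its layers, and the word is the word of $G$. □

Each state has polynomially many outgoing transitions. Lemma 2(b) and Equation (1) now give the following bound. The saving over the earlier $n^{3k+O(1)}$ comes from describing the two layers relative to the ideal.

**Theorem 4.** *With a PCG of path cover number $k$, DAG COUNTING takes time $n^{k+O(1)}$. DAG SAMPLING takes preprocessing time $n^{k+O(1)}$ and time $n^{O(1)}$ per sample.*

### 3.2 Positive Ancestral Constraints

For an ideal $I$ of $U$, the set of *open* constraints is
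$$\partial I=\{wv\in S: w\in I,\ v\notin I\}.$$
A directed path of $D$ cannot return to $I$ after leaving it, so it contains at most one open constraint. Consequently $|\partial I|\le q$, as Harviainen and Parviainen (2025, proof of Lemma 6) also observed.

Every open constraint $wv$ gets a pebble, which starts at $w$ and must arrive at a parent of $v$. Formally, a state of the automaton $\mathcal P$ consists of a state of $\mathcal L$, with its set $I$ of nodes read, and a map $p\colon\partial I\to I$. The start state and the accepting states are those of $\mathcal L$, paired with the empty map.

Consider a transition of $\mathcal L$ on $(v,A)$, which changes $I$ to $I'=I\cup\{v\}$. The automaton $\mathcal P$ can follow it while changing $p$ to $p'\colon\partial I'\to I'$ whenever the following conditions hold:

**Finish:** $p(e)\in A$ for every $e\in S$ that enters $v$;

**Start:** $p'(e)=v$ for every $e\in S$ that leaves $v$;

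**Move:** for every $e\in\partial I\cap\partial I'$, either $p'(e)=p(e)$, or $p(e)\in A$ and $p'(e)=v$.

Several pebbles may share a node.

**Lemma 5.** *The automaton $\mathcal P$ accepts exactly the words of the valid DAGs.*

*Proof.* A word accepted by $\mathcal P$ is accepted by $\mathcal L$. It is therefore the word of a DAG $G$ of positive score with $G\cup U$ acyclic. Take any $wv\in S$. The node $w$ is read before $v$, and at that point the pebble of $wv$ is placed on $w$. The pebble moves only along edges of $G$, and it lies on a parent of $v$ when $v$ is read. Thus $G$ has a path from $w$ to $v$.

Conversely, let $G$ be valid. For every $e=wv\in S$, fix a path $Q_e$ from $w$ to $v$ in $G$. The word of $G$ lists the nodes in a topological order, so the nodes of $Q_e$ are read in their order on the path. While $e$ is open, keep its pebble on the last node of $Q_e$ that has been read. This obeys the Start and Move conditions. Just before $v$ is read, the pebble lies on the predecessor of $v$ on $Q_e$, so the Finish condition holds as well. □

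By Lemma 3, the automaton $\mathcal P$ has at most $4^k|\mathcal I(U)|\,n^q$ states. Each has at most $2^qn^{O(1)}$ outgoing transitions, so the size is $n^{O(k+q)}$ by Equation (1). A valid DAG may have many accepting paths, but it has only one word, whose weight is its score. Lemma 2(c) therefore yields sampling and approximate counting.

For optimization, we can also avoid the factor $2^q$. After choosing a transition of $\mathcal L$ and checking the Finish condition, decide for one pebble at a time whether it moves. Then remove the finished pebbles and create the new ones. An intermediate state consists of the transition of $\mathcal L$, the number of decisions made, and the positions of at most $q$ pebbles. It has at most two successors. We charge the weight of the letter to the first step and give the other steps weight $1$. As $q\le n^2$, the resulting acyclic graph has size
$$4^k|\mathcal I(U)|\,n^{q+O(1)}\le n^{k+q+O(1)},\tag{2}$$
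and a heaviest accepting path in it gives an optimal DAG. We have proved our main result.

**Theorem 6.** *Let $D$ be a PACG, and let $k=\mathrm{pc}(D)$ and $q=\mathrm{pc}(D^*)$.*

*(a) DAG OPTIMIZATION can be solved deterministically in time $n^{k+q+O(1)}$.*

*(b) DAG SAMPLING can be solved in preprocessing and sampling time $n^{O(k+q)}\log^{O(1)}(2/\delta)$. The preprocessing is randomized, and with probability at least $1-\delta$ it yields a sampler whose outputs are independent and have exactly the required distribution.*

*(c) DAG COUNTING can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time $n^{O(k+q)}(\varepsilon^{-1}\log(2/\delta))^{O(1)}$.*

*If a PCG $D'$ is imposed as well, the same bounds hold with $k=\mathrm{pc}(D\cup D')$.*

For a PACG alone, $k$ can even be moved out of the exponent. There are at most $k$ isolated nodes, and the other nodes are covered by $q$ paths. Lemma 1 then gives $|\mathcal I(D)|=O(2^kn^q)$, which we substitute into the size bounds above.

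**Corollary 7.** *With a PACG, DAG OPTIMIZATION takes time $8^kn^{2q+O(1)}$, and the factor $n^{O(k+q)}$ in Theorem 6(b, c) can be replaced by $2^{O(k)}n^{O(q+1)}$.*

### 3.3 Two Paths

When $\mathrm{pc}(D)\le2$, the number $q$ can still be linear in $n$. We show that four integers can then replace all the pebbles, and that they can be updated deterministically.

Partition $N$ into chains $X=(x_1,x_2,\dots)$ and $Y=(y_1,y_2,\dots)$ in which each node is an ancestor of the next in $D$. Let $\rho(v)$ be the largest index of an ancestor of $v$ in $D$ that lies in the other chain, or $0$ if there is none. By transitivity, $G$ satisfies $D$ if and only if the following hold for every node $v$:

(i) the predecessor of $v$ in its chain, if any, is an ancestor of $v$ in $G$;

(ii) if $\rho(v)>0$, the node of index $\rho(v)$ in the other chain is an ancestor of $v$ in $G$.

Suppose that $\mathcal L$ has read the ideal $I=\{x_1,\dots,x_i,y_1,\dots,y_j\}$ and that (i) and (ii) hold on $I$. We store

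- the least index $\alpha$ of a child of $x_i$ in $Y\cap I$, with $\alpha=\infty$ if there is none or $i=0$;
- the largest index $\beta$ of a node of $Y$ with a child in $X\cap I$, with $\beta=0$ if there is none.

Here children refer to $G$. We also store $\alpha'$ and $\beta'$, defined with the roles of the chains exchanged. By symmetry, assume that the next letter is $(x_{i+1},A)$.

By (i) and acyclicity, a path from $x_i$ inside $I$ enters $Y$ immediately and then visits nodes of $Y$ in increasing order. Using (i) again, the descendants of $x_i$ in $I$ are exactly the nodes $y_h$ with $\alpha\le h\le j$. Hence (i) holds for $x_{i+1}$ if and only if $i=0$, or $x_i\in A$, or $y_h\in A$ for some $h\ge\alpha$.

If this test succeeds, replace $\beta$ by the maximum of $\beta$ and all $h$ with $y_h\in A$. A path from $y_h$ to $x_{i+1}$ must leave $Y$ at an index of at least $h$, which implies $h\le\beta$. Conversely, (i) supplies such a path for every $h\le\beta$. So (ii) holds for $x_{i+1}$ if and only if $\beta\ge\rho(x_{i+1})$.

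We allow the transition if both tests succeed. We then set $\alpha=\infty$, and if $j\ge1$ and $y_j\in A$, we replace $\alpha'$ by $\min\{\alpha',i+1\}$. The value $\beta'$ does not change. This defines a deterministic automaton of polynomial size that accepts the words of the valid DAGs, and Lemma 2(a, b) applies.

**Theorem 8.** *With a PACG of path cover number at most $2$, DAG OPTIMIZATION, DAG SAMPLING, and DAG COUNTING can be solved exactly in polynomial time.*

## 4 LIMITS OF TRACTABILITY

In view of the recent refutation of the Exponential Time Hypothesis, our quantitative lower bounds use the weaker hypotheses of Brunner et al. (2026), in their 3-CNF form. The *Satisfiability Hypothesis* (SH) says that for no $\varepsilon>0$ can the satisfiability of 3-CNF formulas with $m$ clauses be decided in time $2^{O(m^{1-\varepsilon})}$. The hypothesis #SH says the same about counting satisfying assignments. The proofs for this section are in the Supplement.

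### 4.1 Optimization

Theorem 8 does not extend to a third path.

**Theorem 9.** *DAG OPTIMIZATION with a PACG of path cover number $3$ is NP-hard. This holds even if every node has at most two candidate parent sets, each of size at most two, and even if a PCG of path cover number $1$ is also given.*

This answers the question of Harviainen and Parviainen (2025) about simultaneous constraints. Bounding the path cover numbers of both graphs is not enough. Once $q$ is bounded, however, Theorem 6 shows that bounding either one suffices for optimization and sampling.

The next result proves their W[1]-hardness conjecture for positive constraints. It also shows that the exponent in Theorem 6(a) is nearly optimal.

**Theorem 10.** *DAG OPTIMIZATION with a PACG $D$ satisfying $\mathrm{pc}(D)\le5$ is W[1]-hard when parameterized by $q=\mathrm{pc}(D^*)$. Under SH, it cannot be solved in time $n^{O(q^{1-\varepsilon})}$ for any $\varepsilon\in(0,1)$.*

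Both reductions assign polynomially bounded nonnegative integer *costs* to the candidate parent sets and ask for the minimum total cost $c$ of a valid DAG. We use the scores $\lambda^{-\mathrm{cost}}$ with $\lambda=2^{n^2+3}$. As there are at most $2^{n^2}$ DAGs, the total score lies between $\lambda^{-c}$ and $\lambda^{1-c}/8$. An estimate within a factor $2$ thus reveals $c$, and a sample has cost $c$ with probability at least $8/9$. Both theorems therefore extend to approximate counting, and the reductions extend to sampling as randomized reductions.

### 4.2 Exact Counting

Theorem 6(c) gives only an approximation, and the next result explains why. A *subcubic CSP* is a constraint satisfaction problem in which every constraint involves two distinct variables and every variable occurs in one, two, or three constraints.

**Theorem 11.** *Counting the solutions of a subcubic CSP with $m$ variables and domain size $d$ reduces to $2^{O(\sqrt m)}$ instances of DAG COUNTING with a PACG. Each instance is constructible in polynomial time and has $O(md)$ nodes, candidate parent sets of size at most four, and $k,q=O(\sqrt m)$. Consequently, under #SH, DAG COUNTING with a PACG can be solved neither in time $n^{O(k+q)}$ nor in time $n^{O((kq)^{1-\varepsilon})}$ for any $\varepsilon\in(0,1)$.*

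## 5 CONCLUDING REMARKS

We reduced the exponent for learning with positive ancestral constraints from $O(kq)$ to $k+q+O(1)$, and obtained a linear exponent for sampling and approximate counting as well. Under #SH, exact counting does not admit a linear exponent, so it is harder than sampling in this parameterization. When only $k$ is bounded, the border of tractability lies between two and three paths.

Some gaps remain. We have not optimized the constant in the exponent of the sampler, and its preprocessing has a small failure probability. Theorem 11 uses instances in which both parameters are $O(\sqrt m)$, so it does not determine the best exponent for exact counting when $q$ is much larger than $k$. Lastly, is optimization fixed-parameter tractable in $q$ when $k$ is three or four?

---

# Supplementary Materials

Each construction arranges the nodes into disjoint directed paths, called *tracks*. The track edges belong to the PACG. Every candidate parent set of a node contains its predecessor on its track, if there is one, so we describe only the *additional* parents. The corresponding edges are called *jumps*. We write $u\leadsto v$ for a path, possibly of length zero, along a track.

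## A PROOF OF THEOREM 9

The *square* with corner $(x,y)\in\mathbb Z^2$ is the set $\{x,x+1\}\times\{y,y+1\}$. In SQUARE COVER, we are given a family of squares inside $\{1,\dots,h\}^2$, with $h$ in unary, and a set of points in their union. The task is to cover the points by as few of the given squares as possible. Fowler et al. (1981) proved the hardness of closely related covering problems, and we include a proof for this variant.

**Lemma 12.** *SQUARE COVER is NP-hard.*

*Proof.* Minimum vertex cover is NP-hard on planar graphs $H$ of maximum degree three (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time on a grid of polynomial size, with vertices at distinct grid points and edges along internally disjoint grid paths (Tamassia and Tollis, 1989). Scale the drawing by $4$. The occupied integer points, joined whenever their $\ell_1$-distance is $1$, form a subdivision of $H$ in which every edge has become a path of even length.

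Apply the map $(x,y)\mapsto(x+y,x-y)$, which turns $\ell_1$-distances into $\ell_\infty$-distances, and use the images as corners. Two squares intersect exactly when their corners are at $\ell_\infty$-distance at most $1$. The intersection graph of the squares is therefore the same subdivision.

For each edge of $H$, choose one scaled unit segment on its route. Up to a translation and a reflection of the set of corners, its five corners are $(j,j)$ for $-2\le j\le2$. Replace the midpoint $(0,0)$ by the two corners $(0,-1)$ and $(1,0)$. The six corners now induce a path. Every other original corner is at distance at least $3$ from the midpoint, and distinct midpoints are at distance at least $4$, so no further intersections arise.

In the new intersection graph $H'$, every edge of $H$ has become a path of odd length at least five. Subdividing an edge twice raises the vertex cover number by exactly one, so the vertex cover number of $H'$ determines that of $H$. For each edge of $H'$, select a point shared by its two squares. No third square contains this point, since $H'$ has no triangles. Hence the covers of the selected points are exactly the vertex covers of $H'$. □

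*Proof of Theorem 9.* Take an instance of SQUARE COVER. For each $y\in\{0,\dots,h+1\}$, create the *row*
$$a_{1,y}\to b_{1,y}\to a_{2,y}\to b_{2,y}\to\dots\to a_{h,y}\to b_{h,y}.$$
Join the last node of row $y$ to the first node of row $y+3$ whenever the latter exists. This gives three tracks. The jumps are as follows.

- For $y\le h$, the *fixed* jump $a_{x,y}\to b_{x,y+1}$ is always present and costs nothing.
- For each given square with corner $(x,y)$, the *optional* jump $b_{x+1,y}\to a_{x,y+1}$ may be included at cost $1$.

Every node thus has at most two candidate parent sets, each of size at most two. The DAGs of positive score correspond to the subfamilies of squares, and the cost is the size of the subfamily.

The PACG consists of the tracks and an edge from $a_{x,y-1}$ to $b_{x,y+1}$ for each given point $(x,y)$. It has three sources, so its path cover number is exactly $3$. All constraints and candidate edges respect the row-by-row order of the nodes. Imposing this order as a PCG therefore changes nothing.

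It remains to show that $a_{x,y-1}$ reaches $b_{x,y+1}$ if and only if a chosen square covers $(x,y)$. A covering square has the corner $(x',y-1)$ or $(x',y)$ with $x'\in\{x-1,x\}$. These two cases give the respective paths
$$a_{x,y-1}\leadsto b_{x'+1,y-1}\to a_{x',y}\leadsto a_{x,y}\to b_{x,y+1},$$
$$a_{x,y-1}\to b_{x,y}\leadsto b_{x'+1,y}\to a_{x',y+1}\leadsto b_{x,y+1}.$$

Conversely, consider a path from $a_{x,y-1}$ to $b_{x,y+1}$. The row index never decreases, so the path uses exactly two jumps and no track edge between rows. Call a row edge from a $b$-node to an $a$-node a *step*. A step raises the first index by one, an optional jump lowers it by one, and the other edges preserve it. The number of steps thus equals the number of optional jumps.

This number is not zero, since a fixed jump ends at a $b$-node and begins at an $a$-node, and so two fixed jumps need a step between them. The number is therefore one or two. In either case, at least one of the following holds.

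- The first jump is optional and is preceded by at most one step. It leaves $b_{x'+1,y-1}$ with $x'+1\in\{x,x+1\}$, and its square has the corner $(x',y-1)$.
- The second jump is optional and is followed by at most one step. It enters $a_{x',y+1}$ with $x'\in\{x-1,x\}$, and its square has the corner $(x',y)$.

In both cases, a chosen square covers $(x,y)$. □

## B PROOF OF THEOREM 10

*Proof.* We reduce from the W[1]-hard problem of deciding whether a graph $(V,E)$ has a clique of size $t\ge2$ (Downey and Fellows, 1995), using the grid-tiling formulation of Marx (2007).

A *value* is a pair in $V\times V$. We identify the values with the integers $1,\dots,M$, where $M=|V|^2$. For $1\le r,c\le t$, the value $(u,u')$ is *allowed* in cell $(r,c)$ if $r=c$ and $u=u'$, or if $r\ne c$ and $uu'\in E$. A *tiling* gives each cell an allowed value so that first components are constant along each row and second components are constant along each column. The diagonal cells force row $r$ and column $r$ to select the same vertex, and the other cells force adjacency. Hence a tiling exists if and only if a $t$-clique does.

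*Construction.* For $0\le r,c\le t$, create a *block* $B_{r,c}$, which is a directed path with nodes numbered $1,\dots,M$. The block is *inner* if $r,c\ge1$. Assign it to track $(r-c)\bmod5$, and concatenate the blocks of each track in lexicographic order of $(r+c,r)$.

Every node may take no additional parents at cost $0$. Let $K=2M(t^2+1)+1$. Node $x$ of an inner block $B_{r,c}$ may instead be *active*, provided that the value $x$ is allowed in $(r,c)$. It then takes two additional parents:

- a node $y$ of $B_{r-1,c}$ whose value has the same second component as $x$ (a *vertical* jump);
- a node $z$ of $B_{r,c-1}$ whose value has the same first component as $x$ (a *horizontal* jump).

With brackets denoting indicators, the cost of this choice is
$$K+[r>1]\,y+[c>1]\,z-\big([r<t]+[c<t]\big)\,x\ \ge\ K-2M.$$

Besides the tracks, the PACG $D$ has up to two edges into the last node of each inner block $B_{r,c}$. The *vertical constraint* comes from the first node of $B_{r-2,c}$ if $r\ge2$. The *horizontal constraint* comes from the first node of $B_{r,c-2}$ if $c\ge2$. All constraints and candidate edges increase the triple $(r+c,r,\text{node number})$ lexicographically, so no cycles arise.

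*Parameters.* Clearly $\mathrm{pc}(D)\le5$. The block $B_{r+5,c}$ comes after $B_{r,c}$ on the same track, and the vertical constraint leaving it ends in $B_{r+7,c}$. Thus the vertical constraints with the same $c$ and the same $r\bmod7$ lie on one directed path of $D$. The same argument applies to the horizontal constraints. Hence $\mathrm{pc}(D^*)\le14t+5$.

*Meaning of the constraints.* Consider a path from $B_{r-2,c}$ to $B_{r,c}$ in a DAG of positive score. The sum of the block indices never decreases, and every jump raises it by one, so there are at most two jumps. A vertical jump changes the track by $+1$ and a horizontal jump by $-1$. The total change is $2$ modulo $5$, so the path makes exactly two jumps, both vertical.

These jumps account for the whole change in both block indices. A track edge between blocks would then have to preserve the index sum, and so would strictly raise the first index. Hence the path uses no such edge, and it visits only $B_{r-2,c}$, $B_{r-1,c}$, and $B_{r,c}$.

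It follows that the vertical constraint into $B_{r,c}$ holds if and only if $B_{r-1,c}$ has an active node $x$ and some active node of $B_{r,c}$ has a vertical parent $y\ge x$. For a horizontal constraint, the track changes by $-2$, and the same reasoning gives the corresponding condition with $B_{r,c-1}$ and $z$.

*Correctness.* We claim that a valid DAG of cost at most $Kt^2$ exists if and only if a tiling does. Every inner block is the middle or the last block of a vertical constraint, so it contains an active node in any valid DAG. More than $t^2$ active nodes would cost at least $(t^2+1)(K-2M)>Kt^2$.

A valid DAG of cost at most $Kt^2$ therefore has exactly one active node $x_{r,c}$ in each inner block, with additional parents $y_{r,c}$ and $z_{r,c}$. Its cost is
$$Kt^2+\sum_{r\ge2,\ c\ge1}(y_{r,c}-x_{r-1,c})+\sum_{r\ge1,\ c\ge2}(z_{r,c}-x_{r,c-1}).$$
The constraints make every summand nonnegative, so all summands vanish. Consecutive values in a column thus agree in the second component, and consecutive values in a row agree in the first. The values $x_{r,c}$ form a tiling.

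Conversely, given a tiling, activate the nodes $x_{r,c}$ and choose $y_{r,c}=x_{r-1,c}$ and $z_{r,c}=x_{r,c-1}$. On the boundary, use $y_{1,c}=x_{1,c}$ and $z_{r,1}=x_{r,1}$. The resulting DAG is valid and costs $Kt^2$.

The reduction takes polynomial time, which proves W[1]-hardness. Finally, a 3-CNF formula with $m$ clauses reduces to a clique instance with $t=m$ and at most $3m$ vertices (Karp, 1972). This gives $n=m^{O(1)}$ and $q=O(m)$. An algorithm with running time $n^{O(q^{1-\varepsilon})}$ would decide satisfiability in time $2^{O(m^{1-\varepsilon}\log m)}$, contradicting SH. □

## C PROOF OF THEOREM 11

*Proof.* Let the domain be $\{1,\dots,d\}$. A CSP constraint $e$ on variables $z,z'$ is a function $f_e\colon\{1,\dots,d\}^2\to\{0,1\}$. We extend it by zero to pairs in which an argument is $0$. Put $h=\lceil\sqrt m\rceil$.

*Groups and colors.* Each variable has at most three neighbors, so the variables can be split greedily into four classes, none containing both variables of a constraint. Divide these classes into at most $h+4$ *groups* in total, each of size at most $h$.

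A group is touched by at most $3h$ constraints. Hence each constraint shares a group with fewer than $6h$ others. We can greedily color the constraints with at most $6h$ colors so that constraints touching a common group have different colors. Let $C$ be the set of colors used.

*Construction.* There are three kinds of tracks.

- For each color $i$, a *source* $w_i$ forms a track by itself.
- For each group, a *relay* track concatenates the blocks $(z,0)\to(z,1)\to\dots\to(z,d)$ of the variables $z$ in the group.
- For each color $i$, a *collector* track consists of one node $u_e$ for each constraint $e$ of color $i$, followed by a final node $v_i$.

The nodes $w_i$, $v_i$, and $(z,0)$ take no additional parents and have score $1$.

For $x\ge1$, the node $(z,x)$ is either *inactive* or *active*. An inactive node has no additional parents and has score $(d-x)/(d-x+1)$. An active node has score $1/(d-x+1)$, and its additional parents are the sources $w_i$ for all colors $i$ of constraints involving $z$. The two scores sum to one, so we can regard these choices as independent random events. The node $(z,d)$ is always active. The position $X_z$ of the first active node in the block is uniform, because
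$$\Pr(X_z=x)=\frac1{d-x+1}\prod_{j=1}^{x-1}\frac{d-j}{d-j+1}=\frac1d.$$

Let $\Lambda=d^m+1$. For a constraint $e$ on $z,z'$, the node $u_e$ takes two additional parents $(z,y)$ and $(z',y')$ with $0\le y,y'<d$. The score of this choice is the integer $g_e(y,y')\in\{0,\dots,\Lambda-1\}$ congruent modulo $\Lambda$ to
$$f_e(y+1,y'+1)-f_e(y,y'+1)-f_e(y+1,y')+f_e(y,y').$$
By telescoping,
$$\sum_{y<x}\ \sum_{y'<x'}g_e(y,y')\equiv f_e(x,x')\pmod\Lambda.\tag{3}$$
Jumps lead only from sources to relays and from relays to collectors, so every choice of candidate parent sets gives a DAG.

*Avoiding all paths.* A path from $w_i$ to $v_i$ passes through exactly one relay track and then enters the collector of color $i$. The group of that relay is touched by exactly one constraint $e$ of color $i$, and it contains exactly one variable $z$ of $e$. The first child of $w_i$ on the relay is $(z,X_z)$. The only jump from the relay to the collector is the edge $(z,y)\to u_e$. A path through this relay therefore exists if and only if $X_z\le y$.

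Consequently, no $w_i$ reaches its $v_i$ if and only if every node $u_e$ chooses $y<X_z$ and $y'<X_{z'}$. Let $Z_0$ be the total score of the DAGs with this property. By Equation (3),
$$d^mZ_0=\sum_{X\in\{1,\dots,d\}^m}\ \prod_{e=(z,z')}\ \sum_{y<X_z}\ \sum_{y'<X_{z'}}g_e(y,y')\ \equiv\ \sum_X\prod_{e=(z,z')}f_e(X_z,X_{z'})\pmod\Lambda.$$
The last sum is the number of solutions. It is smaller than $\Lambda$, so $Z_0$ determines it.

*Using positive constraints.* For $T\subseteq C$, let the PACG $D_T$ consist of the tracks and the edges $w_iv_i$ for $i\in T$. Let $Z(D_T)$ be the total score of the DAGs satisfying it. Inclusion–exclusion gives
$$Z_0=\sum_{T\subseteq C}(-1)^{|T|}Z(D_T).$$
There are at most $2^{6h}$ terms. Each instance has $O(md)$ nodes, parent sets of size at most four, and scores of $O(m\log(d+1))$ bits. The tracks cover the nodes of $D_T$. The relays, the collectors, and the edges $w_iv_i$ cover its edges. Hence both $\mathrm{pc}(D_T)$ and $\mathrm{pc}(D_T^*)$ are at most $13h+4$, which proves the first claim.

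*Consequence under #SH.* Take a 3-CNF formula with $m$ clauses in which every variable occurs. Introduce one CSP variable for each clause, ranging over its at most seven satisfying assignments, and one Boolean CSP variable for each occurrence of a variable in a clause. Require each occurrence to agree with its clause and with the next occurrence of the same variable. These constraints also reject unused domain values. We obtain a subcubic CSP with $O(m)$ variables, domain size $7$, and as many solutions as the formula has satisfying assignments.

An algorithm for DAG COUNTING with running time $n^{O(k+q)}$ would now count these assignments in time $2^{O(\sqrt m\log m)}$. One with running time $n^{O((kq)^{1-\varepsilon})}$ would do so in time $2^{O(\sqrt m+m^{1-\varepsilon}\log m)}$. Either bound contradicts #SH. □
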